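# SPLIT BEFORE YOU BOUND: A SHORT, SELF-CONTAINED PROOF OF THE CERTIFIED-GAIN THEOREM FOR GRAPH COMMITMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The certified-gain theorem of AIRGraph bounds the quality of a solution that must obey a predicted partial assignment. We reprove it together with its certificates for weighted Vertex Cover, Maximum Independent Set, and signed MaxCut, with the same constants and no imported theorem. The recurring step is to split an objective into two parts and bound each part alone. For Vertex Cover, restricting a cover replaces the original exchange argument, and a short convexity argument supplies the persistency theorem that the original cites. Half-integrality becomes unnecessary. For MaxCut, the certificate hierarchy is read from one linear function. One formula gives both repair credits. The main saving is in Vertex Cover. The MaxCut argument is a condensed form of the original, and the abstract gain inequality remains one substitution.

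## 1 INTRODUCTION

A solver that fixes predicted variables gets a smaller problem but may get a worse optimum. *Certify Before You Commit* (Anonymous, 2027), which we call the *source*, names this loss augmented-instance regret (AIR). Its certified-gain theorem turns an upper bound on AIR into an approximation guarantee.

The abstract form of that theorem (Theorems 3.3–3.4 of the source) assumes a valid bound and a valid repair. The work lies in discharging these assumptions, which the source does in its results 4.1–4.8. We therefore take the main theorem to be the abstract statement together with these instantiations.

Part of that work is delegated to a citation. Suppose a commitment fixes exactly the integral coordinates of an optimal solution of the Vertex Cover linear program (LP). Both Vertex Cover certificates are then zero, so their validity *is* the persistency theorem of Nemhauser and Trotter (1975). A self-contained proof has to establish it. Our question is: *how little is needed to prove everything, persistency included?*

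**Contributions.** There are three simplifications.

1. **One gain inequality and one repair formula.** Allowing negative values merges minimization with maximization. Both repair credits become $(1-\lambda)C$, where $C$ is the fixed value and $\lambda$ is the approximation factor.
2. **Vertex Cover by restriction.** We split a minimum cover along the LP-integral vertices, and then along the committed vertices. It is never converted into a cover that obeys the commitment. The proof works for every optimal LP solution.
3. **MaxCut from one linear function.** The joint bound is its maximum over cuts, and the cheap bound is its maximum over a box. The flow bound maximizes over the box after removing a part that is nonpositive on cuts.

Section 2 credits earlier ideas, Sections 3–4 state the results, and Section 5 compares the proofs. Appendix A contains the complete proof.

## 2 RELATED WORK

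**Guarantees from predictions.** The definitions, certificates, and guarantees below are due to the source. Antoniadis et al. (2025, Theorem 2 and Corollary 3) split a comparison solution along a predicted set and obtain robustness from a parallel fallback. Li and Hai (2026) use verified reductions, including persistency. The device of bounding two parts of an objective separately comes from the local-ratio method (Bar-Yehuda & Even, 1985). We apply it to the source's certificates.

**Persistency.** Lemma 4.1 is a form of the Nemhauser–Trotter (NT) theorem. The textbook proof perturbs the LP optimum and checks the affected edges by cases (Cygan et al., 2015, Section 2.5). Kimura and Nakayama (2022) prove a more general theorem by strong duality, without half-integrality. They use the fact that a constraint joining an integral and a fractional coordinate cannot be tight. We combine that fact with the textbook perturbation, written as a convex combination. We claim no priority for the lemma or for either ingredient.

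**Regional cut bounds.** Lange et al. (2019, Theorem 3) give a zero-loss MaxCut criterion that compares an internal cut with the smaller of two boundary weights. They use improving mappings (Shekhovtsov, 2014) and verify the criterion through cycle packings and flows. Our MaxCut proof keeps the flip used by them and by the source. It also keeps the source's use of the standard cut condition for flows and its all-halves LP solution.

## 3 THE GAIN–REPAIR INEQUALITY

Let $\mathrm{val}$ be a real objective of either sign, to be maximized over a finite set. Write $\mathrm{OPT}$ for its maximum. A commitment $T$ selects a nonempty subset of solutions, whose maximum is $\mathrm{OPT}_T$. A cost $c$ is handled by taking $\mathrm{val}=-c$.

**Definition 3.1 (Regret and safety).** Put $\mathrm{AIR}(T)=\mathrm{OPT}-\mathrm{OPT}_T\ge0$. A number $U$ is *safe* if $\mathrm{AIR}(T)\le U$.

**Theorem 3.2 (Certified gain).** *Let $\lambda>0$, let $U$ be safe, and let $R$ be a feasible solution with $\mathrm{val}(R)\ge\lambda\,\mathrm{OPT}_T+K$. Then*

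$$\mathrm{val}(R)\ge\lambda\,\mathrm{OPT}+(K-\lambda U).\tag{1}$$

*If a fallback has value at least $\lambda\,\mathrm{OPT}$, so does the better of it and $R$, for every $T$. Moreover, one may take $K=(1-\lambda)C$ whenever*

$$\mathrm{val}(R)-C\ge\lambda(\mathrm{OPT}_T-C).\tag{2}$$

Taking $\mathrm{val}=-c$ and $\lambda=\rho$ gives the source's Theorem 3.3. Taking $\lambda=\alpha$ gives its Theorem 3.4. Condition (2) holds when the commitment fixes value $C$ and the residual problem is solved within factor $\lambda$.

## 4 CERTIFICATES FOR THE GRAPH PROBLEMS

### 4.1 Weighted Vertex Cover

Let $G=(V,E)$ have vertex weights $w\ge0$, and let $\tau$ denote minimum cover weight. The commitment $T=(A,B)$ requires $A$ and forbids $B$, where $B$ is independent and disjoint from $A$. Put

$$F=A\cup N(B),\qquad Q=F\cup B,\qquad H=G[V\setminus Q].$$

The sets $F$ and $B$ are disjoint.

A *fractional cover* is a vector $y\in[0,1]^V$ with $y_u+y_v\ge1$ on every edge. Fix any fractional cover $x$ of minimum weight. Let $P_i=\{v:x_v=i\}$ for $i=0,1$, and let $J=P_0\cup P_1$. Define

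$$L=\min\Big\{\sum_{v\in Q}w_vy_v:\ y\text{ is a fractional cover with }y_J=x_J\Big\}.$$

With $[z]_+=\max\{z,0\}$, the source's certificates are

$$U^{\rm local}=[w(F)-L]_+,\qquad U^{\rm NT}=[w(F\setminus P_1)-w(B\cap P_1)]_+.$$

**Lemma 4.1 (The integral part).** *The set $P_1$ covers every edge meeting $J$ and is a minimum-weight cover of $G[J]$.*

**Theorem 4.2 (Vertex Cover certificates and gain).** *The cheapest cover obeying $T$ has weight $w(F)+\tau(H)$, and*

$$\mathrm{AIR}(T)\le U^{\rm local}\le U^{\rm NT}.$$

*If $Z$ is a $\rho$-approximate cover of $H$, then $F\cup Z$ is a cover obeying $T$. For either certificate $U$,*

$$w(F\cup Z)\le\rho\,\tau(G)-\big((\rho-1)w(F)-\rho U\big).\tag{3}$$

The source states this for a half-integral extreme point $x$ and $\rho=2$. The key inequality is $\tau(G)\ge L+\tau(H)$: a suitable minimum cover pays at least $L$ inside $Q$ and at least $\tau(H)$ outside it (Appendix A.2).

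### 4.2 Maximum Independent Set

**Corollary 4.3 (Transfer).** *For weighted Maximum Independent Set, requiring $B$ and forbidding $A$ has the same regret as the cover commitment $(A,B)$. Both certificates are therefore safe for it.*

As in the source, this transfer is additive.

### 4.3 Signed MaxCut/Max-2Lin

Each edge $uv$ now has a weight $w_{uv}\ge0$ and a parity $b_{uv}\in\{0,1\}$. The value of $x\in\{0,1\}^V$ is the total weight of edges satisfying $x_u\oplus x_v=b_{uv}$. The commitment $T$ requires $x$ to agree on a nonempty region $W$ with a labeling $\widehat x$ or with its complement.

Let $P_W$ and $N_W$ be the edges inside $W$ that $\widehat x$ satisfies and violates, respectively. For $v\in W$, let $d_v$ be the weight of edges from $v$ to $V\setminus W$. Put $d(S)=\sum_{v\in S}d_v$ and $D=d(W)$. Consider the linear function

$$\Phi(t,h)=\sum_{e\in N_W}w_et_e-\sum_{e\in P_W}w_et_e+h
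\quad\text{on the box}\quad \mathcal B=[0,1]^{E(W)}\times[0,D/2].$$

For $S\subseteq W$, let $t^S$ indicate the internal edges with exactly one end in $S$. The *cut point* of $S$ is

$$p_S=\big(t^S,\ \min\{d(S),D-d(S)\}\big)\in\mathcal B.$$

Note that $p_S=p_{W\setminus S}$. The source's bounds are as follows.

**Joint and cheap bounds.** These are $U^{\rm joint}=\max_{S\subseteq W}\Phi(p_S)$ and $U^{\rm cheap}=w(N_W)+D/2$.

**Flow bound.** Fix any root $r\in W$. Choose $0\le q_e\le w_e$ on $N_W$, overloads $o_e\ge0$ on $P_W$, and $0\le\eta\le1$. Place demand $q_e$ between the ends of each $e\in N_W$, and demand $\eta d_v$ between each $v\in W\setminus\{r\}$ and $r$. Call $(q,o,\eta)$ *routable* if these demands admit a simultaneous fractional flow in $(W,P_W)$ with capacities $w_e+o_e$. Each capacity is shared by all commodities and both directions. The bound is the value of the polynomial-size LP

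$$U^{\rm flow}=\min_{(q,o,\eta)\text{ routable}}\Big\{\sum_{e\in N_W}(w_e-q_e)+\sum_{e\in P_W}o_e+(1-\eta)\frac D2\Big\}.\tag{4}$$

**Binary program and its relaxation.** Maximize $\Phi(t,h)$ over binary $z\in\{0,1\}^W$, binary $t$, and real $h$, subject to

$$|z_u-z_v|\le t_{uv}\le\min\{z_u+z_v,\,2-z_u-z_v\},\qquad 0\le h\le\min\{d\cdot z,\,D-d\cdot z\}.\tag{5}$$

Let $U^{\rm LP}$ be the value when the binary variables range over $[0,1]$.

**Theorem 4.4 (MaxCut certificates and gain).** *The binary program has value $U^{\rm joint}$, and*

$$\mathrm{AIR}(T)\le U^{\rm joint}\le U^{\rm flow}\le U^{\rm cheap}=U^{\rm LP}.$$

*In particular, any minimum of these bounds is safe. Contracting $W$ gives a signed instance whose $\alpha$-approximate solutions lift to assignments $R$ obeying $T$. For every safe $U$,*

$$\mathrm{val}(R)\ge\alpha\,\mathrm{OPT}+(1-\alpha)w(P_W)-\alpha U.\tag{6}$$

A routing splits $\Phi$ into a part that is nonpositive at every cut point and a remainder. The objective in (4) is exactly the maximum of that remainder on $\mathcal B$ (Appendix A.4).

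## 5 WHAT BECOMES SIMPLER?

The only earlier proof of the full theorem that we know is the source's, completed by a proof of persistency. Table 1 compares the two.

*Table 1: Steps in the two proofs.*

| Step | Source | Here |
|---|---|---|
| Certified gain | Two mirror-image proofs | One substitution |
| Repair credit | Derived for each problem | Derived once |
| Persistency | Cited | Proved by convexity and slack |
| LP solution | Half-integral extreme point | Any optimum |
| Vertex Cover safety | Build an exchanged cover, check it, and price it for each certificate | Restrict a cover to $Q$ and $V\setminus Q$ |
| MaxCut safety | Track two orientations | Normalize and flip once |
| MaxCut relaxations | Separate estimates for the flow and LP bounds | Maximize a linear function on a box |

## 6 DISCUSSION AND CONCLUSION

**Why the exchange can be dropped.** The repair step already needs the formula $w(F)+\tau(H)$ for the committed optimum. Given that formula, bounding the regret only requires a lower bound on $\tau(G)$. Restriction supplies one, since a cover remains a cover on every induced subgraph.

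**Scope and limitations.** If the main theorem is read as the abstract inequality alone, our only simplification is to merge its two cases. The MaxCut proof is shorter but rests on the source's ideas. The source's telescoping composition theorem, separating example, and experiments are not needed for the main theorem, and we do not revisit them.

**Conclusion.** The certified-gain theorem and all its certificates follow from convexity, restriction of a cover, one flip, and flow conservation.

## A COMPLETE PROOFS

### A.1 Gain and repair

*Proof of Theorem 3.2.* Substituting $\mathrm{OPT}_T\ge\mathrm{OPT}-U$ into the hypothesis gives (1). The better of $R$ and the fallback is at least as good as the fallback. Finally, (2) rearranges to $\mathrm{val}(R)\ge\lambda\,\mathrm{OPT}_T+(1-\lambda)C$. □

### A.2 Vertex Cover

*Proof of Lemma 4.1.* Every neighbor of $P_0$ lies in $P_1$, so $P_1$ covers all edges meeting $J$. An edge leaving $J$ thus joins a coordinate equal to $1$ to a positive coordinate, and its constraint is slack.

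Let $Y$ be any cover of $G[J]$. Move $x_J=\mathbf 1_{P_1}$ a small step toward $\mathbf 1_Y$, keeping the other coordinates fixed. Constraints inside $J$, including the bounds, hold by convexity. Constraints leaving $J$ hold by slack, and the rest are unchanged. Since $x$ is optimal, $w(Y)\ge w(P_1)$. □

*Proof of Theorem 4.2.* A cover obeying $T$ meets $Q$ in exactly $F$, and $F$ covers every edge meeting $Q$. The covers obeying $T$ are therefore exactly the sets $F\cup Z$ with $Z$ a cover of $H$. Their minimum weight is $w(F)+\tau(H)$.

Take a minimum cover of $G$ and replace its part in $J$ by $P_1$. By Lemma 4.1, the result $S$ is again a minimum cover. Its indicator is feasible in the definition of $L$, and $S\setminus Q$ covers $H$. Hence

$$\tau(G)=w(S\cap Q)+w(S\setminus Q)\ge L+\tau(H).$$

Every vector in the definition of $L$ equals $1$ on $P_1$, so $L\ge w(Q\cap P_1)$. Consequently

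$$\mathrm{AIR}(T)=w(F)+\tau(H)-\tau(G)\le w(F)-L\le w(F\setminus P_1)-w(B\cap P_1).$$

Since $\mathrm{AIR}(T)\ge0$, the last two expressions are $U^{\rm local}$ and $U^{\rm NT}$. Theorem 3.2 with $\mathrm{val}=-w$, $\lambda=\rho$, and $C=-w(F)$ gives (3). □

### A.3 Maximum Independent Set

*Proof of Corollary 4.3.* Complementation is a bijection from covers to independent sets that matches the two commitments. It adds the constant $w(V)$ to the objective $-w(S)$, so the difference of the two optima is unchanged. □

### A.4 MaxCut

*Proof of Theorem 4.4.* **Safety.** Let $x$ be optimal and put $S=\{v\in W:x_v\ne\widehat x_v\}$. Complementing $x$ if necessary, assume $d(S)\le D/2$. Flipping the labels in $S$ makes $x$ obey $T$ and toggles exactly the edges with one end in $S$. Those in $P_W$ become satisfied, those in $N_W$ become violated, and the others weigh $d(S)$ in total. Thus $\mathrm{AIR}(T)\le\Phi(p_S)\le U^{\rm joint}$.

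**Flow bound.** For routable $(q,o,\eta)$, split

$$\Phi(t,h)=\Big[\sum_{N_W}q_et_e+\eta h-\sum_{P_W}(w_e+o_e)t_e\Big]+\Big[\sum_{N_W}(w_e-q_e)t_e+\sum_{P_W}o_et_e+(1-\eta)h\Big].$$

Evaluate this at any cut point $p_S$, choosing the side $S$ that omits $r$. The total demand separated by $S$ is $\sum_{N_W}q_et^S_e+\eta d(S)$. By flow conservation, all of it crosses the cut, whose capacity is $\sum_{P_W}(w_e+o_e)t^S_e$. As $h\le d(S)$, the first bracket is nonpositive.

The second bracket has nonnegative coefficients. It is therefore at most its value at $t\equiv1$, $h=D/2$, which is the objective in (4). Hence $U^{\rm joint}\le U^{\rm flow}$. The routable choice $(0,0,0)$ gives $U^{\rm flow}\le U^{\rm cheap}$.

**The two programs.** At $z=\mathbf 1_S$, the constraints (5) force $t=t^S$, and the largest feasible $h$ gives the point $p_S$. So the binary optimum is $U^{\rm joint}$. In the relaxation, $(t,h)$ always lies in $\mathcal B$, and $z\equiv\frac12$ permits every point of $\mathcal B$. So $U^{\rm LP}=\max_{\mathcal B}\Phi=U^{\rm cheap}$.

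**Repair.** An assignment obeys $T$ exactly when $x_v=\widehat x_v\oplus s$ on $W$ for a single bit $s$. After this substitution, the internal edges contribute the constant $w(P_W)$. An edge $vu$ with $v\in W$ and $u\notin W$ becomes the constraint $s\oplus x_u=b_{vu}\oplus\widehat x_v$, and the remaining edges are unchanged. These constraints, with their weights and with parallel edges retained, form the contracted instance. Its optimum is $\mathrm{OPT}_T-w(P_W)$. Theorem 3.2 with $\lambda=\alpha$ and $C=w(P_W)$ gives (6). □
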